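\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{mthd}{Method}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Critical Angle of Projected Type Iteration Methods for Symmetric Positive Definite Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article, we study how far the projected type iteration of Kumar, Deepmala and Das extends to symmetric matrices with spectrum in $[a,b]$, where $0<a<b$. One step subtracts $Q^{-1}r$, where $r$ is the natural residual and $Q$ is given by the splitting. For small steps, the critical cosine of the angle through which $Q$ may turn a vector is exactly $(b-a)/(a+b+2)$. At this value, an example of order two fails from every starting vector except the solution, however small the step. Above it, sufficiently small steps give global linear convergence in every dimension. The proof rests on a sharp bound for the circulation of $r$ around closed curves. For the overrelaxation method NPSOR on matrices of order $n$ with constant diagonal $(a+b)/2$, we show that the worst-case limit on the relaxation parameter is asymptotic to an explicit constant divided by $\ln n$. If negative entries are set to zero after each step, the convergence results persist, and periodic orbits show that the order $1/\ln n$ remains best possible.
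\end{abstract}

\section{Introduction}

Contact problems, obstacle problems and convex quadratic programs with sign constraints lead to linear complementarity problems whose matrix is symmetric positive definite \cite{CPS}. For $A\in\R^{n\times n}$ and $\sigma\in\R^n$, the problem LCP$(\sigma,A)$ asks for $\lambda\in\R^n$ with
\[
\lambda\ge0,\qquad A\lambda+\sigma\ge0,\qquad \lambda^T(A\lambda+\sigma)=0.
\]
Its solutions are the zeros of the natural residual $r(\lambda)=\min(\lambda,A\lambda+\sigma)$.

Splitting methods for this problem include projected relaxation \cite{Cryer} and the modulus-based methods of Bai \cite{Bai} and of Wu and Li \cite{WuLi}; see \cite{Review} for a recent survey. Cryer proved that classical projected SOR converges for every symmetric positive definite matrix and every relaxation parameter in $(0,2)$. The convergence theorems of \cite{Bai,WuLi} give sufficient conditions of contraction type.

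Kumar, Deepmala and Das \cite{KDD} proposed a projected type iteration, which is the recursion of \cite{WuLi} with a diagonally shifted splitting. It can be written as $\lambda\mapsto\lambda-Q^{-1}r(\lambda)$. Their convergence condition is built from entrywise absolute values. They verify it for $H$-compatible splittings of $H_+$-matrices whose diagonal $D$ satisfies either $D<I$, or $D\ge I$ and $\rho(|A-D|)<1$. We ask which splittings are safe when we know only that $A$ is symmetric with spectrum in $[a,b]$, where $0<a<b$. Throughout, we put
\begin{equation}\label{const}
d=\frac{a+b}2,\qquad \delta=\frac{b-a}2,\qquad s=\frac{\delta}{1+d}=\frac{b-a}{a+b+2},\qquad c=\sqrt{1-s^2}.
\end{equation}
We obtain three results.
\begin{enumerate}
\item For small steps, convergence is guaranteed if $Q$ turns every vector by less than $\arccos s$, and it can fail at this angle (Theorems \ref{two} and \ref{conv}). The same critical angle governs Bai's method with parameter matrix $I$ (Theorem \ref{modulus}).
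\item On matrices of order $n$ with diagonal $dI$, the worst-case limit on the relaxation parameter of the NPSOR method of \cite{KDD} is asymptotic, for fixed $a,b$ and $n\to\infty$, to
\begin{equation}\label{alphan}
\alpha_n=\frac{\pi d\,c}{\delta s\ln n}=\frac{\pi d\sqrt{(1+a)(1+b)}}{\delta^2\ln n}
\end{equation}
(Theorems \ref{sorlow} and \ref{sorup}). Hence no fixed parameter admits an analogue of Cryer's theorem, even on well-conditioned matrices.
\item If each iterate is truncated to the nonnegative orthant, Theorems \ref{conv} and \ref{sorup} still hold, and the limit for NPSOR still has order $1/\ln n$ (Theorem \ref{trunc}). We do not determine the exact constants for this variant.
\end{enumerate}
To our knowledge these thresholds are new. Two ideas come from elsewhere. The shift inequality and the multiplier in the proof of Theorem \ref{circ} follow the method of Zames and Falb \cite{ZF}. The use of triangular truncation in the worst-case analysis of SOR is due to Oswald \cite{Oswald}; see also \cite{OZ}. For linear systems the resulting logarithm only slows convergence, whereas here it decides whether the method converges.

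Section 2 fixes the notation and recalls the methods. Section 3 constructs the examples, and Section 4 proves the matching convergence theorems. Section 5 gives explicit instances, and Section 6 concludes.

\section{Preliminaries}

All norms are Euclidean or spectral, $\one$ is the vector of ones, and $x_\pm=\max(\pm x,0)$. We write a symmetric matrix as $A=D-B$ with $B=L+L^T$, where $D$ is diagonal and $L$ is strictly lower triangular. If $A$ is positive definite, LCP$(\sigma,A)$ has a unique solution $\lambda^*$ \cite{CPS}.

\begin{defn}
The class $\mathcal S_n$ consists of the real symmetric matrices of order $n$ with spectrum in $[a,b]$. The subclass $\mathcal S_n^0$ consists of those with $D=dI$; equivalently, $A=dI-B$ with $\|B\|\le\delta$.
\end{defn}

\begin{defn}\cite{Gus}
The cosine of a nonsingular real matrix $Q$ is
\[
\cos Q=\min_{u\ne0}\frac{u^TQu}{\|u\|\,\|Qu\|}.
\]
\end{defn}

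For a splitting $A=\mathcal M-\mathcal N$, Method 3.1 of \cite{KDD} is
\[
(\mathcal M+2I+D)\lambda^{(k+1)}=(\mathcal N+I+D)\lambda^{(k)}+|(A-I)\lambda^{(k)}+\sigma|-\sigma .
\]
Since $2r(\lambda)=(A+I)\lambda+\sigma-|(A-I)\lambda+\sigma|$, it has the following form.

\begin{mthd}\label{P}
With $Q=\frac12(\mathcal M+2I+D)$, set $\lambda^{(k+1)}=\lambda^{(k)}-Q^{-1}r(\lambda^{(k)})$.
\end{mthd}

This is the recursion analysed in \cite{KDD}. The iterates are written there as positive parts, although the recursion can produce negative entries. We therefore also study the truncated variant.

\begin{mthd}\label{T}
Starting from $\lambda^{(0)}\ge0$, set $\lambda^{(k+1)}=\bigl(\lambda^{(k)}-Q^{-1}r(\lambda^{(k)})\bigr)_+$.
\end{mthd}

Every nonsingular $Q$ arises from a splitting. The NPSOR splitting is $\mathcal M=D/\alpha-L$ with $\alpha>0$, and $\alpha=1$ gives the Gauss--Seidel method NPGS. On $\mathcal S_n^0$ it yields
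\begin{equation}\label{Qsor}
Q=qI-\tfrac12L,\qquad q=1+\frac d2+\frac d{2\alpha}.
\end{equation}
The symmetric part of this matrix is $qI-B/4$, so $\|Q^{-1}\|\le(q-\delta/4)^{-1}$.

The main inequality in the next lemma is due to He \cite{He}.

\begin{lem}\label{he}
Let $A\in\mathcal S_n$ and $e=\lambda-\lambda^*$. Then $r$ is $(1+b)$-Lipschitz, and
\[
r(\lambda)^T(A+I)e\ge e^TAe+\|r(\lambda)\|^2 .
\]
In particular, $\|e\|\le\frac{1+b}a\|r(\lambda)\|$.
\end{lem}
\begin{proof}
The Lipschitz bound follows from $|r(\lambda+h)-r(\lambda)|\le|h|+|Ah|$. Each of the pairs $(\lambda-r,\,A\lambda+\sigma-r)$ and $(\lambda^*,\,A\lambda^*+\sigma)$ consists of orthogonal nonnegative vectors. Hence $(e-r)^T(Ae-r)\le0$, which is the displayed inequality. The last bound follows by Cauchy--Schwarz.
\end{proof}

\begin{lem}\label{local}
Let $F\subseteq\{1,\dots,n\}$, and let $J$ have the rows of $A$ on $F$ and the rows of $I$ elsewhere. There is a $\sigma$ such that the indicator vector $\lambda^*$ of $F$ solves LCP$(\sigma,A)$ and $r(\lambda)=J(\lambda-\lambda^*)$ near $\lambda^*$.
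\end{lem}
\begin{proof}
Choose $\sigma$ so that $A\lambda^*+\sigma=\one-\lambda^*$.
\end{proof}

\begin{lem}\label{mathias}\cite{Mathias}
If $L$ is real and strictly lower triangular of order $n$, then $\|L-L^T\|\le\gamma_n\|L+L^T\|$, where
\[
\gamma_n=\frac1n\sum_{j=1}^n\Bigl|\cot\frac{(2j-1)\pi}{2n}\Bigr|=\frac2\pi\ln n+O(1).
\]
\end{lem}

\section{Main results}

We begin with an obstruction that no reduction of the step can remove.

\begin{thm}\label{two}
There are $A\in\mathcal S_2$, $\sigma\in\R^2$ and a rotation $G$ such that the following holds for every $0<h<1/(1+b)$. The matrix $Q=(hG)^{-1}$ has $\cos Q=s$ and $\|Q^{-1}\|=h$, and Method \ref{P} does not converge from any $\lambda^{(0)}\ne\lambda^*$.
\end{thm}
\begin{proof}
Put $p_0=d-\delta s>0$ and
\begin{equation}\label{model}
A=dI+\delta\begin{pmatrix}-s&c\\c&s\end{pmatrix},\qquad
J=\begin{pmatrix}p_0&\delta c\\0&1\end{pmatrix},\qquad
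G=\begin{pmatrix}s&c\\-c&s\end{pmatrix}.
\end{equation}
The eigenvalues of $A$ are $a$ and $b$. Take $\sigma$ from Lemma \ref{local} with $F=\{1\}$. The matrix $GJ$ has determinant $p_0$ and trace
\[
s(1+p_0)-\delta c^2=s(1+d)-\delta=0.
\]
Near $\lambda^*$ the error is therefore multiplied by a matrix with eigenvalues $1\pm ih\sqrt{p_0}$, both outside the unit circle. The only possible limit of the iteration is $\lambda^*$, so a convergent sequence must reach $\lambda^*$ in finitely many steps. This is impossible, since Lemma \ref{he} gives
\[
\|\lambda^{(k+1)}-\lambda^*\|\ge(1-h(1+b))\|\lambda^{(k)}-\lambda^*\|. \qedhere
\]
\end{proof}

In NPSOR the matrix $Q$ is triangular and is determined by $A$ and $\alpha$. We now show that in high dimension it can imitate a rotation. For large $n$ put
\[
t=\lceil e^{\sqrt{\ln n}}\rceil,\qquad R=\lfloor n/t^3\rfloor,\qquad m=t^2R\le n/t .
\]
Thus $\ln R\sim\ln n$, while $t$ grows faster than every power of $\ln n$. Define strictly lower triangular Toeplitz matrices $E$ and $H$ of order $m$ as follows. On subdiagonal $l$, the entries of $E$ are $1/(2tR)$ for $l\le tR$, and those of $H$ are $\frac1\pi(\frac1l-\frac1R)$ for $l\le R$. All other entries vanish. In each row $j>tR$ the row sum of $E$ is $\frac12$, and that of $H$ is
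\[
g=\frac1\pi\Bigl(\sum_{l=1}^R\frac1l-1\Bigr)\sim\frac{\ln n}\pi .
\]

\begin{lem}\label{toep}
If $X$ is Hermitian, $Y$ is skew-Hermitian and $L=E\otimes X+H\otimes Y$, then $\|L+L^*\|\le(1+1/t)\max(\|X\|,\|Y\|)$.
\end{lem}
\begin{proof}
The matrix $L+L^*$ is block Toeplitz with symbol $f_1(\theta)X+if_2(\theta)Y$, where
\[
f_1(\theta)=\frac1{tR}\sum_{l=1}^{tR}\cos l\theta,\qquad
f_2(\theta)=\frac2\pi\sum_{l=1}^R\Bigl(1-\frac lR\Bigr)\frac{\sin l\theta}l .
\]
Clearly $|f_1|\le1$. Also $|f_2|\le1$, because $f_2$ is a Fej\'er mean of the function $1-\theta/\pi$ on $(0,2\pi)$. For $0<|\theta|\le\pi$ we have $|f_1|\le\pi/(tR|\theta|)$ and $|f_2|\le R|\theta|/\pi$. Hence $|f_1|+|f_2|\le1+|f_1f_2|\le1+1/t$.
\end{proof}

Let $p\in\{2,3\}$. We use the indices $(j,l)$ with $1\le j\le m$ and $1\le l\le p$, in lexicographic order, followed by one last index. They are divided into three sets:
\begin{itemize}
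\item $S$ contains the last index and all $(j,2)$ with $j>2tR$;
\item $Z$ contains all $(j,3)$ with $j>tR$, and is empty if $p=2$;
\item $F$ contains the remaining indices.
\end{itemize}
In the next lemma, $x$ and $u$ will be the complex amplitudes of an oscillating iterate and of its step.

\begin{lem}\label{real}
Fix $0<\delta'<\delta$, $C_1>0$ and $\xi\in\mathbb C^p$ with $\xi_2\ne0$. The following holds for all large $n$. Let $q>0$ and $\mu,\mu'\in\mathbb C$ satisfy $q,|\mu|,|\mu'|\le C_1\ln n$ and $|\mu|\ge1/C_1$. Let $\Delta=\mu I$ if $p=2$, and $\Delta=\diag(\mu,\mu,\mu')$ if $p=3$. Let $X$ be Hermitian of order $p$ with $\|X\|\le\delta'$, and let $J$ be the identity with its first row replaced by that of $dI-X$. Suppose that $v=(qI-\frac14X+J\Delta)\xi$ satisfies
\begin{equation}\label{vcond}
\re\xi^*v=0,\qquad 2\|v\|\le g\delta'\|\xi\| .
\end{equation}
Put $u=(m^{-1/2}\one\otimes\xi,\ t^{-1/4})$, and let $x=-\mu u$ on $F\cup S$ and $x=-\mu'u$ on $Z$. Then there is a strictly lower triangular complex matrix $L$ such that $B=L+L^*$ has $\|B\|\le\delta$ and
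\begin{equation}\label{amp}
qu-\tfrac12Lu=\begin{cases}dx-Bx&\text{on }F,\\ x&\text{on }S\cup Z.\end{cases}
\end{equation}
\end{lem}
\begin{proof}
The number $\xi^*(-iv)$ is real, so a Hermitian unitary matrix (a Householder reflection or the identity) maps $\xi$ to the direction of $-iv$ when $v\ne0$. Multiplying it by $2i\|v\|/(g\|\xi\|)$ gives a skew-Hermitian $Y$ with $gY\xi=2v$ and $\|Y\|\le\delta'$. If $v=0$, take $Y=0$.

First omit the last index, and take $L=E\otimes X+H\otimes Y$. In every block $j>tR$, the vector $x$ equals $x^0=-m^{-1/2}\Delta\xi$, and the left side of \eqref{amp} equals
\[
m^{-1/2}\bigl(q\xi-\tfrac14X\xi-v\bigr)=Jx^0 .
\]
Thus \eqref{amp} holds on $S\cup Z$. If $2tR<j\le m-tR$, block $j$ of $Bx$ is $Xx^0$, so \eqref{amp} holds in the whole block. There remain $3m/t$ blocks. The absolute row sums of $B$ are $O(\ln n)$, and the entries of $x$ are $O(m^{-1/2}\ln n)$. Hence the defect $\varrho$ in \eqref{amp}, left side minus right side, is supported on $F$ and satisfies $\|\varrho\|=O(t^{-1/2}\ln^2n)$.

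Now append a last row $(w^*,0)$ to $L$. Among the old equations only those on $F$ change, and their right side increases by $\mu t^{-1/4}w$. Taking $w=t^{1/4}\varrho/\mu$ on $F$ removes the defect. The new equation is $w^*u'=2(q+\mu)t^{-1/4}$, where $u'=m^{-1/2}\one\otimes\xi$. We satisfy it by taking $w=0$ on $Z$ and $w$ proportional to $u'$ on $S$. The restriction of $u'$ to $S$ has norm tending to $|\xi_2|$, so $\|w\|=O(t^{-1/4}\ln^2n)=o(1)$. By Lemma \ref{toep}, $\|B\|\le(1+1/t)\delta'+\|w\|\le\delta$ for large $n$.
\end{proof}

\begin{thm}\label{sorlow}
Fix $0<a<b$ and $\eta>0$, and let $n$ be sufficiently large. For every $\alpha\ge(1+\eta)\alpha_n$ there are $A\in\mathcal S_n^0$, $\sigma$ and $\lambda^{(0)}\ge0$ for which Method \ref{P} with the NPSOR splitting does not converge. If also $\alpha\le\frac14$, then $A$ and $\sigma$ can be chosen so that it fails for almost every $\lambda^{(0)}$.
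\end{thm}
\begin{proof}
For $\delta'<\delta$, let $s',c',p_0',A',J',G'$ be the quantities in \eqref{const} and \eqref{model} with the same $d$ and with $\delta'$ in place of $\delta$. Fix $\delta'$ so close to $\delta$ that
\begin{equation}\label{close}
\frac{c'}{s'\delta'}<(1+\eta)\frac c{s\delta}.
\end{equation}
Let $p=2$ and $X=dI-A'$. Choose a unit vector $\xi$ with $G'J'\xi=i\sqrt{p_0'}\,\xi$. It is not a multiple of a real vector, so we may assume $\xi_2>0$. For $\mu_0=iq/(s'\sqrt{p_0'})$ we have
\[
q\xi+\mu_0J'\xi=\frac q{s'}(s'I-G'^T)\xi=\frac{qc'}{s'}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\xi .
\]
This vector has norm $qc'/s'$, and its inner product with $\xi$ is purely imaginary. Moreover $\re(i\xi^*J'\xi)=-s'\sqrt{p_0'}\ne0$. We may therefore prescribe $\re\mu\in\{-\frac12,0\}$ and choose $\im\mu$ so that $v=(qI-\frac14X+\mu J')\xi$ satisfies $\re\xi^*v=0$. Uniformly in $q$,
\[
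\mu=\mu_0+O(1),\qquad \|v\|=qc'/s'+O(1).
\]
Also $|\mu|$ is bounded below: if $\re\mu=0$, then $s'\sqrt{p_0'}\im\mu=q-\frac14\xi^*X\xi>1$. By \eqref{alphan} and \eqref{Qsor},
\[
2q\le\frac{\delta s}{(1+\eta)c}\cdot\frac{\ln n}{\pi}+O(1).
\]
Together with \eqref{close}, this gives \eqref{vcond} for large $n$.

Take $L,B,u$ from Lemma \ref{real}. Let $\mathcal J$ have the rows of $dI-B$ on $F$ and those of $I$ on $S$. With $Q=qI-\frac12L$, equation \eqref{amp} reads $Qu=-\mu\mathcal Ju$, that is,
\[
(I-Q^{-1}\mathcal J)u=zu,\qquad z=1+1/\mu\ne1.
\]
Replace each complex entry $\beta_1+i\beta_2$ by $\left(\begin{smallmatrix}\beta_1&-\beta_2\\\beta_2&\beta_1\end{smallmatrix}\right)$. This preserves products and norms, makes $B$ real symmetric, and keeps $L$ strictly lower triangular. The order becomes $4m+2\le n$. Adding a diagonal block $dI$, with its indices in $F$, gives $A\in\mathcal S_n^0$. Choose $\sigma$ by Lemma \ref{local}.

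If $\re\mu=-\frac12$, then $|z|=1$. Let $\lambda^{(0)}-\lambda^*$ be the real form of $\varepsilon u$, with $\varepsilon>0$ small. Since $u$ is positive on $S$, we have $\lambda^{(0)}\ge0$. The errors are the real forms of $\varepsilon z^ku$. They stay in the region where $r$ is linear, and they do not converge.

If $\alpha\le\frac14$, take $\re\mu=0$, so that $|z|>1$. A convergent sequence must then enter $\lambda^*+V$, where $V$ is the stable subspace of the local iteration matrix, a proper subspace of $\R^n$. Since $q-\delta/4>1+b$, the map $Q^{-1}r$ is a strict contraction. The iteration map is therefore a bi-Lipschitz bijection, and the iterated preimages of $\lambda^*+V$ form a null set.
\end{proof}

These oscillations leave the nonnegative orthant, so truncation would alter them. For Method \ref{T} we add the coordinates in $Z$. Truncation acts on them during part of each period, and this creates a constant offset that keeps the coordinates in $S$ nonnegative.

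\begin{thm}\label{trunc}
Fix $0<a<b$. There is a constant $C$ such that, for all sufficiently large $n$ and every $\alpha\ge C/\ln n$, Method \ref{T} with the NPSOR splitting has a nonconstant periodic orbit for some $A\in\mathcal S_n^0$ and some $\sigma$.
\end{thm}
\begin{proof}
Let $N=\lceil C_0q\rceil$ and $z=e^{2\pi i/N}$, where $C_0\ge3$ is a large constant that is fixed before $C$. For a real $N$-periodic sequence $f$, write $\bar f=\frac1N\sum_kf_k$ for its mean and $\hat f=\frac2N\sum_kf_kz^{-k}$ for its first harmonic.

\medskip\noindent\emph{Step 1: one truncated coordinate.} Consider the recursion
\begin{equation}\label{rect}
y_{k+1}=(y_k-f_k/q)_+,\qquad f_k=y_k+\re z^k .
\end{equation}
Each step contracts by the factor $1-1/q$, so there is an $N$-periodic solution. The $k$th step fixes $(-\re z^k)_+$, and this point moves by at most $2\pi/N$ from one step to the next. Hence $|y_k-(-\re z^k)_+|\le2\pi q/N$, and $f_k=(\re z^k)_++O(1/C_0)$. Comparison with integrals gives $\bar f=1/\pi+O(1/C_0)$ and $\hat f=1/2+O(1/C_0)$. Put $\mu'=q(1-\hat f)/\hat f$. For large $C_0$,
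\[
|\mu'-q|\le q/2,\qquad \bar f\ge|\hat f|/2>0 .
\]

\noindent\emph{Step 2: the first harmonics.} Take $p=3$, $\xi=(1,i,1)^T$,
\[
\mu=\frac1{z-1}=-\frac12-\frac i2\cot\frac\pi N,\qquad X=\varepsilon(e_1e_2^T+e_2e_1^T),
\]
where $e_1,e_2,e_3$ are the coordinate vectors. The vector $v$ of Lemma \ref{real} satisfies
\[
\re\xi^*v=3q-\frac{d+1}2+\re\mu'-\frac\varepsilon2\cot\frac\pi N .
\]
This vanishes for some $0<\varepsilon\le9q\tan(\pi/N)$. Fix $C_0$ so large that $\varepsilon\le\delta/2$. Now $|\mu|$ and $\|v\|$ are $O(q)$, and $q\le1+d/2+d\ln n/(2C)$. For large $C$ and $n$, Lemma \ref{real} therefore applies with $\delta'=\delta/2$, and also $4|\mu|/g\le\delta/2$.

Take $L,B,u,x$ from the lemma, and multiply $u$ and $x$ by $\hat f/|\hat f|$. With $\gamma=q/(|\hat f|\sqrt m)$, equation \eqref{amp} gives
\begin{equation}\label{Zamp}
u=\gamma\hat f/q,\qquad x=\gamma(\hat f-1)=\gamma\hat y,\qquad \tfrac12Lu=\gamma\qquad\text{on }Z.
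\end{equation}
From now on $j$ and $l$ denote indices in $F\cup S\cup Z$. For offsets $h_j\ge|x_j|$ to be chosen, define
\[
\begin{array}{lll}
U_j(k)=\gamma f_k/q,&\Lambda_j(k)=\gamma y_k,&j\in Z,\\[2pt]
U_j(k)=\re(u_jz^k),\quad&\Lambda_j(k)=h_j+\re(x_jz^k),\quad&j\in F\cup S.
\end{array}
\]
Then $\hat U=u$ and $\hat\Lambda=x$. By \eqref{rect}, and since $(z-1)x=-u$ on $F\cup S$,
\begin{equation}\label{step}
\Lambda(k+1)=(\Lambda(k)-U(k))_+ .
\end{equation}

\noindent\emph{Step 3: the means.} The vector $\bar U$ vanishes off $Z$, and on $Z$ it is a constant not less than $1/(2\sqrt m)$. Let $L^0$ be the matrix
\[
\frac{4|\mu|}g\,H\otimes(e_3e_2^T-e_2e_3^T),
\]
bordered by a zero last column and by a last row equal to $-8|\mu|t^{-1/4}/\sqrt m$ on $Z$ and to zero elsewhere. By Lemma \ref{toep}, $B^0=L^0+(L^0)^T$ has norm at most $\delta/2+o(1)\le\delta$. We have $L^0\bar U=0$ on $Z$. For $j\in S$ put $h_j=-\frac12(L^0\bar U)_j$. Then $h_j\ge|\mu|/\sqrt m=|x_j|$ unless $j$ is the last index. For the last index, $h_j\ge|\mu|t^{-1/4}=|x_j|$, because $|Z|\ge m/2$.

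\medskip\noindent\emph{Step 4: a real problem.} On the indices $(j,\nu)$ with $0\le\nu<N$, ordered lexicographically, define
\[
\mathcal B_{(j,\nu),(l,\nu')}=\frac1N\bigl(B^0_{jl}+2\re(B_{jl}z^{\nu-\nu'})\bigr),\qquad A=dI-\mathcal B .
\]
The matrix $\mathcal B$ is real symmetric, and its diagonal blocks vanish. The discrete Fourier transform in $\nu$ turns it into the direct sum of $B^0$, $B$, $B^T$ and a zero matrix, so $\|\mathcal B\|\le\delta$. Its strictly lower part is given by the same formula with $L^0,L$ in place of $B^0,B$.

Put $\lambda^{(k)}_{(j,\nu)}=\Lambda_j(k+\nu)$ and $u^{(k)}_{(j,\nu)}=U_j(k+\nu)$. For the NPSOR matrix $Q$ of $A$,
\begin{equation}\label{Qu}
(Qu^{(k)})_{(j,\nu)}=qU_j(k+\nu)-\tfrac12(L^0\bar U)_j-\tfrac12\re\bigl((Lu)_jz^{k+\nu}\bigr).
\end{equation}
For $j\in S\cup Z$ this equals $\lambda^{(k)}_{(j,\nu)}$, by \eqref{amp}, \eqref{Zamp} and Step 3. For $j\in F$ choose $h_j\ge|x_j|$ so large that $\lambda^{(k)}_{(j,\nu)}$ always exceeds \eqref{Qu}, which does not depend on these choices. By \eqref{amp}, for $j\in F$ the expression \eqref{Qu} equals $(A\lambda^{(k)})_{(j,\nu)}$ plus a constant independent of $k$ and $\nu$. Let $\sigma_{(j,\nu)}$ be this constant. For $j\in S\cup Z$ choose $\sigma_{(j,\nu)}$ so large that $A\lambda^{(k)}+\sigma\ge\lambda^{(k)}$ in these rows for all $k$.

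Now $Qu^{(k)}=r(\lambda^{(k)})$ for every $k$, so \eqref{step} shows that $\lambda^{(k)}$ is a nonconstant periodic orbit of Method \ref{T}. The order is $N(3m+1)=O(n\ln n/t)\le n$. We complete $A$ by a block $dI$ on which $\sigma$ and the orbit vanish.
\end{proof}

\section{Convergence analysis}

The next inequality measures how far the natural residual is from a gradient field. It shows that neither a higher dimension nor changes of the active set can produce an example worse than Theorem \ref{two}.

\begin{thm}\label{circ}
For every $A\in\mathcal S_n$, every $\sigma$ and every closed rectifiable curve in $\R^n$,
\begin{equation}\label{loop}
\Bigl|\oint r(\lambda)^T\mathrm d\lambda\Bigr|\le\frac{b-a}{a+b+2}\oint\|r(\lambda)\|\,\|\mathrm d\lambda\| .
\end{equation}
The constant is attained for $n=2$.
\end{thm}
\begin{proof}
It suffices to prove that every Lipschitz curve $\lambda(\tau)$ of period $T$ satisfies
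\begin{equation}\label{quad}
2\int_0^Tr^T\dot\lambda\le s\int_0^T\bigl(\|\dot\lambda\|^2+\|r\|^2\bigr).
\end{equation}
Indeed, we may traverse the given curve in either direction with speed $\|r\|+\varepsilon$, and then let $\varepsilon\to0$.

The vectors $y=\lambda-r$ and $w=A\lambda+\sigma-r$ are nonnegative and orthogonal at each time. Hence $\int_0^T(y(\tau)-y(\tau+h))^Tw(\tau)\,\mathrm d\tau\le0$ for every real $h$. In terms of the Fourier coefficients at the frequencies $\omega\in(2\pi/T)\mathbb Z$, this reads
\[
\sum_{\omega\ne0}\re\bigl[(1-e^{-i\omega h})\,y_\omega^*w_\omega\bigr]\le0 .
\]
For real $\kappa\ne0$, put $h=\theta/\kappa$ and integrate against $e^{-\theta}\mathrm d\theta$ on $(0,\infty)$. We obtain
\begin{equation}\label{zf}
\sum_{\omega\ne0}\re\bigl[\psi(\omega)\,y_\omega^*w_\omega\bigr]\le0,\qquad \psi(\omega)=\frac{i\omega}{\kappa+i\omega}.
\end{equation}
By dominated convergence this also holds for $\kappa=0$. We choose
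\[
\gamma=c^2/s,\qquad \kappa=s-\tfrac12\gamma(d-1).
\]
For $\omega\ne0$ we have $y_\omega=\lambda_\omega-r_\omega$ and $w_\omega=A\lambda_\omega-r_\omega$. Expand these vectors in an orthonormal eigenbasis of $A$. By Parseval's identity and \eqref{zf}, inequality \eqref{quad} follows if
\[
\Phi=s(\omega^2|x|^2+|v|^2)-2\omega\im(\bar xv)+\gamma\re\bigl[\psi\,(\bar x-\bar v)(\vartheta x-v)\bigr]\ge0
\]
for all $x,v\in\mathbb C$, $\vartheta\in[a,b]$ and $\omega\ne0$. Here the bar denotes complex conjugation. Writing $\psi=\psi_1+i\psi_2$, we have
\begin{align*}
\Phi={}&(s\omega^2+\gamma\psi_1\vartheta)|x|^2+(s+\gamma\psi_1)|v|^2\\
&-\gamma\psi_1(1+\vartheta)\re(\bar xv)-\bigl(2\omega+\gamma\psi_2(\vartheta-1)\bigr)\im(\bar xv).
\end{align*}
The first two coefficients are positive, so it remains to check the sign of
\[
\Xi=4(s\omega^2+\gamma\psi_1\vartheta)(s+\gamma\psi_1)-\gamma^2\psi_1^2(1+\vartheta)^2-\bigl(2\omega+\gamma\psi_2(\vartheta-1)\bigr)^2 .
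\]
The identities $|\psi|^2=\psi_1$, $\omega\psi_2=\kappa\psi_1$, $\omega^2=\psi_1(\kappa^2+\omega^2)$ and $s\gamma=c^2$ give
\[
\Xi=\psi_1\bigl[4c^2(1-\kappa^2)+4(c^2-\gamma\kappa)(\vartheta-1)-\gamma^2(\vartheta-1)^2\bigr].
\]
Our choice of $\kappa$ yields $4(c^2-\gamma\kappa)=2\gamma^2(d-1)$ and
\[
4c^2(1-\kappa^2)=\gamma^2\bigl(4s^2d-c^2(d-1)^2\bigr)=\gamma^2\bigl(\delta^2-(d-1)^2\bigr).
\]
Therefore $\Xi=\psi_1\gamma^2\bigl(\delta^2-(\vartheta-d)^2\bigr)\ge0$, which proves \eqref{loop}.

In the example of Theorem \ref{two}, the orbits of $\dot\lambda=-Gr(\lambda)$ near $\lambda^*$ are closed. Along them $r^T\dot\lambda=-s\|r\|\,\|\dot\lambda\|$, so equality holds.
\end{proof}

Standard merit functions do not give this constant in general. The direct estimate for the sine of the angle between $r$ and the gradient of $e^T(A+I)e$ is $\max\{\frac{b-1}{b+1},\frac{1-a}{1+a}\}$, which exceeds $s$ unless $ab=1$. The forward--backward envelope \cite{PB} with unit step has gradient $(I-A)r$, and for $1\notin[a,b]$ it gives the larger constant $(b-a)/|a+b-2|$.

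We now deduce convergence by completing the path of the iterates to a closed curve. The splitting may change from step to step.

\begin{thm}\label{conv}
Let $A\in\mathcal S_n$, $\sigma\in\R^n$ and $\varepsilon,\Gamma>0$. Suppose that step $k$ of Method \ref{P} or Method \ref{T} uses a nonsingular matrix $Q_k$ with
\[
\|Q_k\|\le\Gamma,\qquad \cos Q_k\ge s+(1+b)\|Q_k^{-1}\|+\varepsilon .
\]
Then for every initial vector (nonnegative for Method \ref{T}),
\[
\|\lambda^{(k)}-\lambda^*\|^2\le K\Bigl(1-\frac1K\Bigr)^k\|\lambda^{(0)}-\lambda^*\|^2,\qquad K=\frac{\Gamma(1+b)^3}{\varepsilon a^2}.
\]
\end{thm}
\begin{proof}
Assign to a rectifiable path the cost $\int(r^T\mathrm d\lambda+s\|r\|\,\|\mathrm d\lambda\|)$. By Theorem \ref{circ}, every closed path has nonnegative cost. Write $e_k=\lambda^{(k)}-\lambda^*$. We estimate the cost of three kinds of paths.

First, since $r$ is $(1+b)$-Lipschitz and $s<1$, the segment from $\lambda$ to $\lambda-v$ costs at most
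\[
W(v)=-r(\lambda)^Tv+s\|r(\lambda)\|\,\|v\|+(1+b)\|v\|^2 .
\]
At $\lambda=\lambda^{(k)}$, the vector $u=Q_k^{-1}r$ satisfies, by the hypothesis and Lemma \ref{he},
\[
W(u)\le-\varepsilon\|u\|\,\|r\|\le-\frac\varepsilon\Gamma\|r\|^2\le-\frac{1+b}K\|e_k\|^2 .
\]
Method \ref{T} uses the step $v=\min(u,\lambda)$ instead of $u$. Put $y=u-v\ge0$. Where $y_j>0$, we have $r_j\le\lambda_j=v_j$ and $v_j\ge0$. Hence
\[
r^Ty\le v^Ty,\qquad 0\le v^Ty\le\|u\|^2-\|v\|^2 .
\]
It follows that $W(v)\le W(u)$, so the same bound holds for both methods.

Second, the segment from $\lambda^*$ to $\lambda^{(k)}$ costs at most $(1+b)\|e_k\|^2$.

Third, along the flow $\dot\lambda=-r(\lambda)$, Lemma \ref{he} shows that $e^T(A+I)e$ decays exponentially. The flow thus joins any point to $\lambda^*$ by a path of finite length. Its cost is $-(1-s)\int\|r\|^2\le0$.

Now travel along a segment from $\lambda^*$ to $\lambda^{(k)}$, follow the iterates for any finite number of steps, and return to $\lambda^*$ by the flow. The total cost is nonnegative, so
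\[
T_k:=\sum_{j\ge k}\|e_j\|^2\le K\|e_k\|^2 .
\]
Hence $T_{k+1}=T_k-\|e_k\|^2\le(1-1/K)T_k$. The result follows from $\|e_k\|^2\le T_k$ and $T_0\le K\|e_0\|^2$.
\end{proof}

Thus, if $\cos Q_0>s$, the matrix $Q=Q_0/h$ gives convergence on all of $\mathcal S_n$ for all small $h>0$. By Theorem \ref{two}, this statement is false for Method \ref{P} when $\cos Q_0=s$. The next result shows that Theorem \ref{sorlow} is also sharp.

\begin{thm}\label{sorup}
Fix $0<a<b$ and $0<\eta<1$, and let $n$ be sufficiently large. If $0<\alpha\le(1-\eta)\alpha_n$, then Methods \ref{P} and \ref{T} with the NPSOR splitting converge globally and linearly to $\lambda^*$ for every $A\in\mathcal S_n^0$ and every $\sigma$.
\end{thm}
\begin{proof}
Write $Q=qI-\frac14(L-L^T)-\frac14B$. By Lemma \ref{mathias}, the skew-symmetric term has norm at most $\beta_n=\delta\gamma_n/4\sim\delta\ln n/(2\pi)$. Therefore
\[
\cos Q\ge\frac{q-\delta/4}{\sqrt{q^2+\beta_n^2}+\delta/4}.
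\]
By \eqref{alphan} and \eqref{Qsor}, we have $q\to\infty$ and $\beta_n/q\le(1-\eta+o(1))\,c/s$, uniformly in $\alpha$. Since $(1+c^2/s^2)^{-1/2}=s$, the difference $\cos Q-s$ is bounded below by a positive constant for large $n$. Also $\|Q^{-1}\|\to0$, so Theorem \ref{conv} applies.
\end{proof}

The experiments in \cite{KDD} compare the projected type iteration with Bai's method \cite{Bai}. With parameter matrix $I$ and $\lambda=x_+$, the latter is
\begin{equation}\label{bai}
x^{(k+1)}=x^{(k)}-Q^{-1}f(x^{(k)}),\qquad f(x)=Ax_+-x_-+\sigma,
\end{equation}
where now $Q=\frac12(\mathcal M+I)$. It has the same critical angle.

\begin{thm}\label{modulus}
If $A\in\mathcal S_n$ and $\cos Q>s+(1+b)\|Q^{-1}\|$, then \eqref{bai} converges globally and linearly. For $n=2$, it can fail with $\cos Q=s$ and $\|Q^{-1}\|$ arbitrarily small.
\end{thm}
\begin{proof}
The matrix $V=I-\frac{(1+a)(1+b)}{1+d}(A+I)^{-1}$ is symmetric, commutes with $A$ and has norm at most $s$. On a closed rectifiable curve, $\oint x_+^T\mathrm dx_-=0$. Discarding exact differentials and integrating by parts, we obtain
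\[
\oint(Vf)^T\mathrm d|x|=\oint x_+^TV(A+I)\,\mathrm dx_-=\oint x_+^TA\,\mathrm dx_-=-\oint f^T\mathrm dx .
\]
Since $x\mapsto|x|$ is $1$-Lipschitz, $f$ satisfies \eqref{loop}.

The map $f$ is $(1+b)$-Lipschitz and vanishes at $x^*=\lambda^*-(A\lambda^*+\sigma)$. The matrix $P=(A+I)^{-1}(A-I)$ has $\|P\|<1$, and
\[
2(A+I)^{-1}f(x)=x-x^*+P(|x|-|x^*|).
\]
Hence $\|x-x^*\|\le2\|f(x)\|/(1-\|P\|)$. Along $\dot x=-f(x)$, the derivative of $f^T(A+I)^{-1}f$ is almost everywhere at most $-(1-\|P\|)\|f\|^2$, so this flow converges exponentially. These are the only properties of $r$ used in Theorem \ref{conv} for Method \ref{P}, and that proof applies with a different $K$.

For the example, take $A$ and $\sigma$ from Theorem \ref{two}. Near $x^*=(1,-1)^T$ we have $f(x)=J^T(x-x^*)$, and the same argument applies with $G^T$ in place of $G$.
\end{proof}

\section{Numerical examples}

The following instances can be checked in exact arithmetic.

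\begin{ex}
The first test matrix of \cite{KDD} is the five-point Laplacian plus $4I$. It belongs to $\mathcal S_n^0$ with $[a,b]=[4,12]$. For this interval $s=4/9$, so the critical angle is about $63.6^\circ$. The two merit functions discussed after Theorem \ref{circ} would require cosines above $11/13$ and $4/7$. Formula \eqref{alphan} gives
\[
\alpha_n=\frac{\pi\sqrt{65}}{2\ln n}\approx\frac{12.66}{\ln n}.
\]
Thus each of the parameters $\alpha=1$ and $\alpha=1.7$ used in \cite{KDD} fails, with or without truncation, on some matrix with the same diagonal and the same spectral bounds. The matrices of Section 3 are very large and have wide bands, so this does not conflict with the experiments reported there.
\end{ex}

\begin{ex}
With a wide spectrum and a nonconstant diagonal, NPGS already fails in order three. Let $\sigma=0$ and
\[
A=\begin{pmatrix}9999&-2200&-7899\\-2200&999&1437\\-7899&1437&6430\end{pmatrix}.
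\]
The leading principal minors are $9999$, $5149001$ and $72441800$, so $A$ is positive definite and $\lambda^*=0$. For NPGS we have $Q=I+D-\frac12L$, and
\[
A\one=(-100,\,236,\,-32)^T,\qquad Q\one=(10000,\,-100,\,3200)^T .
\]
Hence $r(\one)=(-100,1,-32)^T=-Q\one/100$. Since $r$ is positively homogeneous, the iterates from $\lambda^{(0)}=\one$ are $\lambda^{(k)}=1.01^k\,\one$. They are positive, so Methods \ref{P} and \ref{T} produce the same unbounded sequence.
\end{ex}

\section{Conclusion}

For symmetric matrices with spectrum in $[a,b]\subset(0,\infty)$, the projected type recursion of \cite{KDD} with small steps has critical cosine $(b-a)/(a+b+2)$. This number is the best constant in a circulation inequality for the natural residual. On matrices with diagonal $(a+b)/2$ it leads to the asymptotically exact relaxation limit \eqref{alphan} for NPSOR. The truncated variant converges under the same conditions, and its relaxation limit has the same order $1/\ln n$. The exact constants for that variant, and the exact relaxation limit for nonconstant diagonals, remain open.

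\end{document}
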